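\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}

\title{A Short Proof of Chazelle's Theorem on Influence Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chazelle proved that a diffusive influence system, subject to an agreement
rule and a timeout on unused links, is almost surely attracted to a limit
cycle when its discontinuities are shifted by a small random amount.
We give a short, elementary proof, including the exponential attraction and
the polynomial bound on the period and preperiod. The matrix rigidity
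estimates of the original are replaced by K\"onig's lemma and the fact that a
finite-dimensional affine subspace is closed. No renormalization is needed.
We also reprove the rest of the theorem: Turing completeness without
perturbation and, under the original size assumptions, the singly exponential
convergence time of perturbed bidirectional systems.
\end{abstract}

\section{Introduction}

The purpose of this paper is to give a simple proof of the main theorem
of~\cite{dyn}. A \emph{diffusive influence system} repeatedly multiplies its
state by a stochastic matrix, which it chooses by applying finitely many tests
to that state. Such a system can simulate a computer. Under two rules recalled
below, however, a random shift of the test thresholds makes it asymptotically
periodic.

The obstacle to periodicity is that an orbit might graze the thresholds so
often that its possible futures multiply faster than averaging draws them
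together. Ruling this out is the technical center of~\cite{dyn}. We show that
a compactness argument suffices, even for the quantitative claims of the
theorem.

\paragraph{Influence and opinion dynamics.}
In the model of Hegselmann and Krause~\cite{hk}, each agent adopts the average
of the opinions close to its own. Influence systems let every agent decide in
its own way whom to listen to. Listening need not be mutual, and convergence
may then fail: periodic orbits occur already in the heterogeneous
bounded-influence model~\cite{how}. Attraction to a cycle is thus the natural
general conclusion.

\paragraph{The model.}
There are $n\geq 2$ agents, located at $x_1,\ldots,x_n\in\mathbb{R}^d$. These
points are the rows of the state $\x$. As in~\cite{dyn}, we scale the phase
space to $\Omega=[0,1]^{n\times d}$. All lengths are measured in the maximum
norm $\|\cdot\|$, in which stochastic matrices are nonexpansive. The dynamics is
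\[
\x(t+1)=P_t\,\x(t),\qquad P_t\in\PP,
\]
where $\PP$ is a set of at most $K$ stochastic matrices ($K\geq2$), with
positive diagonals and with nonzero entries at least $\rho\in(0,1/2]$. The
graph $G_t$ of $P_t$ has an edge $(i,j)$, and $j$ is a \emph{neighbor} of $i$,
if $(P_t)_{ij}>0$.

The discontinuities are given by real polynomials $\phi_1,\ldots,\phi_m$ in
$\x$, the \emph{tests}. Let $L\geq1$ be a Lipschitz constant for all of them
on $\Omega$. The perturbation is one number $\delta$, drawn once and uniformly
from $\Delta=[-\delta_0,\delta_0]$, where $\delta_0\in(0,1/2]$ is as small as
we wish. The signs (in $\{-,0,+\}$) of the numbers $\phi_j(\x)-\delta$ specify
a graph $\GG_\delta(\x)$ of requested edges, which includes all self-loops.
Two rules are in force.

\begin{itemize}
\item \emph{Timeout.} For some fixed, arbitrarily large $\tau\geq 1$, an edge
that is absent $\tau$ times in a row is lost. Formally,
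\[
H_t=G_{t-\tau}\cup\cdots\cup G_{t-1}
\qquad\text{and}\qquad
G_t=\GG_\delta(\x(t))\cap H_t,
\]
where $G_t$ is complete for $t<0$. The edges of $H_t$ are called \emph{live};
note that $H_{t+1}\subseteq H_t$. The matrix $P_t$ is a function of the signs
at $\x(t)$ and of $H_t$.

\item \emph{Agreement.} There is an $\eps_0>0$ such that, for all
$\delta\in\Delta$: (a) if $\|x_i-x_j\|\leq\eps_0$, then whether
$(i,j)\in\GG_\delta(\x)$ depends only on $i$ and $j$; (b) if all the neighbors
of $i$ are within $\eps_0$ of it, then row $i$ of $P_t$ depends only on $i$
and its set of neighbors.
\end{itemize}

Clause (b) is automatic if each agent's weights are determined by its set of
neighbors. It is implicit in~\cite[\S\S5.2, 6.1, 6.3]{dyn}, where a frozen
graph is taken to have a fixed matrix, and we show in \S\ref{sec:complexity}
that it cannot be dropped. The system is \emph{bidirectional} if
$\GG_\delta(\x)$ is always undirected. In that case no timeout is required,
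and we keep $H_t$ complete.

\paragraph{Earlier work and this paper.}
The following is Theorem~1.1 of~\cite{dyn}, with its hypotheses and
quantifiers written out; see~\cite{dis} for the journal version. Put
\[
\lambda=(1-\rho^{n\tau})^{1/(n\tau)}<1 .
\]

\begin{theorem}\label{main}
Consider a diffusive influence system that obeys the agreement rule. Fix any
initial state in $\Omega$ and any $0<\eta\leq1/2$.
\begin{itemize}
\item[\rm(i)] Assume the timeout rule. With probability at least $1-\eta$, the
sequence $(P_t)$ is eventually periodic, with a period $p$ and a preperiod $q$
such that $p+q\leq C(\eta\delta_0)^{-a}$, and the system has a $p$-periodic
orbit $\z(t)$ with
\[
\|\x(t)-\z(t)\|\leq2\lambda^{t-q}\qquad(t\geq q).
\]
Here $a$ depends only on $n,d,\rho,\tau,K$, and $C$ only on the system. In
particular, the orbit is almost surely attracted to a limit cycle
exponentially fast.

\item[\rm(ii)] Without perturbation, the system can be Turing-complete, even
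with six agents and both rules in force.

\item[\rm(iii)] Assume that the system is bidirectional, with no timeout, that
$1/\rho\leq n^{O(1)}$, and that $d$, $1/\eps_0$ and $\log(mKL)$ are at most
$n^{O(n)}$. With probability at least $1-\eta$, the orbit tends to a fixed
point and, for every $0<\eps\leq1/2$, stays within $\eps$ of it after
$n^{O(n)}\log\frac{1}{\eps\eta\delta_0}$ steps. In particular, almost surely,
$n^{O(n)}\log\frac1\eps$ steps suffice for all small enough $\eps$.
\end{itemize}
\end{theorem}

The size conditions in (iii) follow from the convention of~\cite{dyn} that
parameters have $O(\log n)$ bits, and the bound is proved there, too, for
small enough $\eps$. Part (i) allows arbitrary real parameters. Its exponent
$a$ is explicit. The coefficient $C$ comes from compactness; the proof
in~\cite{dyn} estimates it for rational data, whereas ours does not.

We keep Chazelle's plan for (i): freeze the sinks of the network, prove that
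branching is sparse, play this against contraction, and repeat whenever an
edge is lost. The idea of eliminating the state by an affine combination of
tests is also his. He obtains the combination from determinant and bit-length
estimates and a recurrence on affine ranks~\cite[\S6.2]{dyn}. His later work
on Markov influence systems~\cite{mis,walks} relies on the same kind of
elimination, proved in~\cite{mis} by determinant bounds and a Ramsey-type
argument; a special class of random walks is treated more simply
in~\cite{fct}. Our main contribution is the proof of Lemma~\ref{elim}, which
requires no estimates. We also replace the coding tree, its calculus and the
tensor linearization by a direct count of words.

Weighing the number of itineraries against the contraction rate is a standard
method for piecewise contractions; see Bruin and Deane~\cite{bd} and Gaiv\~ao
and Pires~\cite{gp}. Bounding that number by local branching is standard as
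well~\cite{kr}. Gaiv\~ao and Pires prove almost sure asymptotic periodicity of
the regular orbits of piecewise-affine contractions with injective branches,
in any dimension. Their hyperplanes are shifted independently, so a common
shift ranges over a null set of their parameters, and their theorem states no
bound on the period. Other borrowed ideas are credited where they appear.
Beyond textbook facts, the only result we use without proof is the
universality of two-counter machines.

\section{Computation and Chaos}\label{sec:complexity}

We begin with two examples on the line. In both, the graph never changes, so
the timeout and clause (a) have no effect.

\paragraph{Turing completeness.}
A two-counter machine has finitely many instructions, which increment,
decrement, or test for zero two nonnegative integers. One such machine
simulates every Turing machine, from a computably encoded initial
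configuration~\cite[Ch.~14]{minsky}. Number its instructions $0,\ldots,N$,
with $0$ meaning halt. A configuration is a triple $(c_0,c_1,c_2)$, listing
the instruction and the two counters.

For convenience we work in $[-1,1]$. Two agents, with no neighbors but
themselves, sit at $-1$ and $1$. Four more, at $u,z_0,z_1,z_2$, always link to
these two. Each of the four can multiply its position by any $\alpha\in(0,1)$,
by giving weight $\alpha$ to itself and $(1-\alpha)/2$ to each fixed agent. As
in~\cite{dyn}, one agent supplies a shrinking unit of length: a configuration
is encoded by $u>0$ and $z_i=2^{-c_i}u$.

With $\delta=0$, the signs of the tests $z_i-2^{-k}u$ ($0\leq k\leq N$) reveal
$c_0$ and which counters are zero. They therefore determine the changes
$e_i\in[-N,N]$ that the machine makes to the $c_i$. Multiplying $u$ by
$2^{-N-1}$ and $z_i$ by $2^{-N-1-e_i}$ performs the step. We use
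$\alpha=1/2$ throughout if the signs fit no configuration, or if the two fixed
agents are within distance $1$ of each other. The latter never happens in the
simulation, and it secures clause (b) with $\eps_0=1/2$. The machine halts if
and only if the orbit meets the hyperplane $z_0=u$. This proves
Theorem~\ref{main}(ii).

\paragraph{Why the weights must freeze.}
This variant of the chaotic system in~\cite[\S2]{dyn} violates only clause
(b). Two agents start at $x_1=0$ and $x_2=1$ and apply
\[
\frac18\begin{pmatrix}7&1\\3&5\end{pmatrix}
\ \text{ if } x_1+x_2-1\geq\delta,
\qquad
\frac18\begin{pmatrix}5&3\\1&7\end{pmatrix}
\ \text{ otherwise.}
\]
The quantity $\frac12+(x_1+x_2-1-\delta)/(x_2-x_1)$ doubles modulo $1$ at each
step, so the outcomes of the test are the binary digits of $\frac12-\delta$.
A third agent gives weight $1/8$ to itself, and weights $1/8$ and $3/4$, in an
order set by the same test, to two agents fixed at $0$ and $1$. It lands in
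$[0,1/4]$ or in $[3/4,1]$ according to the digit. For irrational $\delta$, it
approaches no cycle.

\section{The Proof in Outline}

Suppose that no edge is lost for a while. The agents in each sink of the live
graph soon agree, and their weights freeze. From then on, each sink conserves
a weighted mean. Fixing these means confines the state to a \emph{fiber}, on
which any $\ell$ steps contract distances by a factor $O(\lambda^\ell)$.

The last $\ell$ matrices thus locate the state up to $O(\lambda^\ell)$. They
determine the next matrix, unless $\delta$ falls in one of $m$ intervals of
that length. If only about $\lambda^{-\ell/2}$ sequences of $\ell$ matrices
can occur, most $\delta$ avoid all these intervals. The matrices then obey a
recurrence over a finite alphabet, and periodicity follows by the pigeonhole
principle.

To have so few sequences, it is enough that the tests be close to $\delta$
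only a small fraction of the time. Along an infinite sequence of matrices, the
test values, viewed as polynomials in the starting point, become closer and
closer to constant on each fiber. Since affine hulls are closed, any infinite
set of them has a finite affine combination that is exactly constant on each
fiber. If those test values are all close to $\delta$, then so is the
constant. K\"onig's lemma leaves only finitely many constants for $\delta$ to
avoid.

\section{Products of Stochastic Matrices}

Both remaining parts of the theorem use a standard mixing estimate. A
\emph{word} is a sequence $w=(P_0,\ldots,P_{t-1})$ over $\PP$. We write
$P_{<k}=P_{k-1}\cdots P_0$, with $P_{<0}$ the identity, and $P_w=P_{<t}$. The
word \emph{sustains} a graph $H$ if the graphs of its letters are subgraphs of
$H$ and any $\tau$ consecutive ones have union $H$. A \emph{sink} of $H$ is a
strongly connected component that no edge leaves.

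\begin{lemma}\label{mix}
Let $w$ be a word of length $t$ that sustains $H$, and put
$\kappa=\rho^{n\tau}$.
\begin{itemize}
\item[\rm(i)] If $t=n\tau$ and $H$ has a path from $i$ to $j$, then
$(P_w)_{ij}\geq\kappa$.
\item[\rm(ii)] For any $\x\in\Omega$, each sink has diameter at most
$2\lambda^t$ in the state $P_w\x$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take a path with fewer than $n$ edges and read $w$ backward, in blocks of
$\tau$ letters. Each block contains the next edge of the path. Crossing it
there, and using self-loops at all other times, gives a walk that contributes
at least $\kappa$ to $(P_w)_{ij}$.

(ii) The agents of a sink average only among themselves, so their convex hull
never grows. Over $n\tau$ steps, they all give weight at least $\kappa$ to a
common agent, which multiplies their diameter by at most $1-\kappa$. Finally,
$(1-\kappa)^{\lfloor t/(n\tau)\rfloor}\leq2\lambda^t$.
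\end{proof}

\section{Bidirectional Systems}

We prove Theorem~\ref{main}(iii) by showing that the matrix changes few times
and that, for most $\delta$, it never waits long to do so.

\subsection{Counting the changes}

The next lemma is a form of the $1$-energy bound of~\cite{energy}. We prove it
with a geometrically weighted sum of sorted positions, a device used by
Hendrickx and Tsitsiklis~\cite{ht}. Let $\theta=\rho/3$. For $v\in[0,1]^n$
with sorted coordinates $v_{[1]}\geq\cdots\geq v_{[n]}$, put
$V(v)=\sum_k\theta^kv_{[k]}\in[0,1]$.

\begin{lemma}\label{energy}
If $P\in\PP$ has an undirected graph and $(i,j)$ is any of its edges, then
$V(Pv)\leq V(v)-\theta^n|v_i-v_j|$.
\end{lemma}

\begin{proof}
First let $v=\one_A$ be the indicator of a set of $s$ agents. If no edge
leaves $A$, then $P\one_A=\one_A$. Otherwise $0<s<n$, and $P\one_A$ is at most
$1-\rho$ at some agent of $A$. By the self-loops, the same holds at every
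agent outside $A$. The $s$-th largest coordinate is thus at most $1-\rho$, and
\[
V(\one_A)-V(P\one_A)\ \geq\ \rho\,\theta^s-\sum_{k>s}\theta^k
\ \geq\ \rho\,\theta^s/2\ \geq\ \theta^n .
\]
In general, put $A_r=\{k:v_k>r\}$, so that $v=\int_0^1\one_{A_r}\,dr$ and
$V(v)=\int_0^1V(\one_{A_r})\,dr$. The function $V$ is convex, being the
maximum of $\sum_k\theta^kv_{\sigma(k)}$ over all permutations $\sigma$. Hence
$V(Pv)\leq\int_0^1V(P\one_{A_r})\,dr$. It remains to note that $A_r$ separates
$i$ from $j$ for all $r$ in an interval of length $|v_i-v_j|$.
\end{proof}

Following~\cite[\S5.2]{dyn}, we single out the steps with a long edge. Call
step $t$ \emph{heavy} if $G_t$ has an edge longer than $\eps_0/3$. By
Lemma~\ref{energy}, applied to each column of the state, there are at most
$3d\theta^{-n}/\eps_0$ heavy steps. Suppose that neither $t$ nor $t+1$ is
heavy. No agent moves by more than $\eps_0/3$ at step $t$, so the endpoints of
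any edge of $G_t\cup G_{t+1}$ are within $\eps_0$ at both times. The agreement
rule gives $G_t=G_{t+1}$ and $P_t=P_{t+1}$. Therefore, for every $\delta$, the
sequence $(P_t)$ consists of at most
\[
R=1+2\lfloor3d\theta^{-n}/\eps_0\rfloor\leq n^{O(n)}
\]
maximal constant \emph{runs}, the last of which is infinite.

\subsection{Bounding the waits}

The components of an undirected graph are sinks. For any matrix $P$ that the
system uses, Lemma~\ref{mix}(ii) with $\tau=1$ shows that their nested convex
hulls shrink to points. So $P^k\z$ has a limit $P^\infty\z$ for each
$\z\in\Omega$, and
\begin{equation}\label{power}
\|P^k\z-P^\infty\z\|\leq2e^{-\gamma k},\qquad\text{where }\gamma=\rho^n/n .
\end{equation}
Given an integer $T$, let $Z$ be the set of states
$M_R^{k_R}\cdots M_1^{k_1}\x(0)$ with $M_i\in\PP$ and $0\leq k_i\leq T$.
Exclude every $\delta$ within $2Le^{-\gamma T}$ of a number
$\phi_j(P^\infty\z)$, with $\z\in Z$ and $P$ as above. The excluded set has
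probability at most
\[
2mKL\,\bigl(K(T+1)\bigr)^R\,e^{-\gamma T}/\delta_0 .
\]
Once $T$ exceeds a threshold of size $n^{O(n)}$, this is at most
$e^{-\gamma T/2}/\delta_0$. It is therefore at most $\eta$ for some
$T\leq n^{O(n)}\log\frac1{\eta\delta_0}$.

Take any other $\delta$ and consider the first run longer than $T$. It starts
by time $RT$ at a state $\z\in Z$. Let $P$ be its matrix. By~(\ref{power}) and
the choice of $\delta$, the signs of the $\phi_j-\delta$ are the same at
$P^\infty\z$ and at every $P^k\z$ with $k\geq T$. They select $P$ at $P^T\z$,
so the run never ends and $P^\infty\z$ is a fixed point of the system. The
orbit is within $\eps$ of it from time $RT+\gamma^{-1}\log(2/\eps)$ on.
Almost every $\delta$ escapes exclusion for some $\eta$, and the time is then
$n^{O(n)}\log\frac1\eps$ for all $\eps\leq\eta\delta_0$. This proves
Theorem~\ref{main}(iii).

\section{General Systems}

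We turn to Theorem~\ref{main}(i). In this section, the constants in $O(\cdot)$
depend only on the system. Until \S\ref{sec:epochs}, we fix one of the
finitely many possible live graphs $H$, and write $S(\x,\delta)$ for the
matrix selected at $\x$ when $H_t=H$.

\subsection{Contraction along fibers}

By the agreement rule, the rows of $S(\x,\delta)$ indexed by a sink $B$ of $H$
are the same for all $(\x,\delta)$ at which $B$ has diameter at most $\eps_0$.
These \emph{frozen rows} form a stochastic matrix on $B$. Let $\pi_B$ be a
stationary distribution of that matrix, and let $\pi(\x)$ list the means
$\sum_{i\in B}\pi_B(i)\,x_i$ of all the sinks. A \emph{fiber} is a nonempty
level set of $\pi$ in $\Omega$. It is compact and convex, with diameter at
most $1$.

A word is \emph{admissible} if it sustains $H$ and all of its letters have the
frozen rows at every sink. Any block of consecutive letters of an admissible
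word is admissible.

\begin{lemma}\label{thin}
If $w$ is admissible and has length $t$, then $P_w$ preserves $\pi$, and
$\|P_w\vv\|\leq2\lambda^t\|\vv\|$ for all $\vv\in\ker\pi$.
\end{lemma}

\begin{proof}
The first claim is stationarity. For the second, let $v$ be a column of $\vv$
and suppose that $t=n\tau$. Any agent $i$ has paths to all the agents of some
sink. Since $v$ has mean zero on that sink, one of them, $j$, has $v_j\leq0$.
Lemma~\ref{mix}(i) gives $(P_wv)_i\leq(1-\kappa)\|v\|$, and the same applies
to $-v$. For general $t$, iterate over blocks of $n\tau$ letters.
\end{proof}

\subsection{Sparse branching by compactness}

Define $\beta>0$ by $K^\beta=\lambda^{-1/2}$. A \emph{marked word} is an
admissible word together with a set $I$ of positions, each $k\in I$ being
marked with a test $\psi_k\in\{\phi_1,\ldots,\phi_m\}$. It is \emph{dense} if
every prefix, of length $k$ say, carries at least $\beta k$ marks. It is
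\emph{reducible} if there are reals $u_k$ with $\sum_{k\in I}u_k=1$ such that
\begin{equation}\label{relation}
h(\x)=\sum_{k\in I}u_k\,\psi_k(P_{<k}\,\x)
\end{equation}
depends only on $\pi(\x)$. The $u_k$ may be negative.

\begin{lemma}\label{elim}
There is an integer $D$ such that every dense marked word of length $D$ is
reducible.
\end{lemma}

\begin{proof}
The marked words that are dense and not reducible are closed under taking
prefixes, so they form a finitely branching tree. If the lemma fails, the tree
is infinite. By K\"onig's lemma, there is then an infinite marked word with
all its prefixes in the tree. By density, its set $I$ of marked positions is
infinite.

Let $\Pi$ be a linear projection of $\mathbb{R}^{n\times d}$ with kernel
$\ker\pi$. Thus $\Pi\x$ depends only on $\pi(\x)$, and $\x-\Pi\x\in\ker\pi$.
By Lemma~\ref{thin}, the two bounded sequences $P_{<k}\,\x$ and
$P_{<k}\,\Pi\x$ approach each other, so the polynomials
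\[
r_k(\x)=\psi_k(P_{<k}\,\x)-\psi_k(P_{<k}\,\Pi\x)\qquad(k\in I)
\]
tend to zero pointwise. Their degrees are bounded, so they tend to zero in a
finite-dimensional vector space. Their affine hull is closed, and therefore
contains zero. In other words, $\sum u_kr_k=0$ for finitely many $u_k$ with
sum $1$. For these coefficients, $h(\x)=h(\Pi\x)$. Some prefix is thus
reducible, a contradiction.
\end{proof}

Fix a resolution $0<\xi\leq1/2$. Given a word, we call position $k$
\emph{critical} for $(\z,\delta)$ if $|\phi_j(P_{<k}\,\z)-\delta|\leq\xi$ for
some $j$. The word need not be the one that the orbit of $\z$ follows.

\begin{lemma}\label{sparse}
For each fiber $Y$, there is a union $E_1$ of $O(1)$ intervals of length
$O(\xi)$ such that, if $\z\in Y$ and $\delta\notin E_1$, then any admissible
word of length $t$ has at most $\beta t+D$ positions critical for
$(\z,\delta)$.
\end{lemma}

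\begin{proof}
Choose, independently of $Y$ and $\xi$, a relation~(\ref{relation}) for each
of the finitely many dense marked words of length $D$. Each $h$ takes a single
value $h(Y)$ on $Y$. Let $E_1$ be the union of the intervals
$|\delta-h(Y)|\leq\xi\sum|u_k|$.

Mark each critical position of the given word with a test that makes it
critical. No block of $D$ consecutive letters is dense. Indeed, the letters
before such a block carry $\z$ to a point $\z'\in Y$, and the relation of the
block, indexed from its first letter, would give
\[
|h(Y)-\delta|=\Bigl|\sum u_k\bigl(\psi_k(P_{<k}\,\z')-\delta\bigr)\Bigr|
\leq\xi\sum|u_k| .
\]
As long as $D$ letters remain, we can therefore cut off a nonempty prefix in
which the fraction of marks is less than $\beta$. These prefixes carry at most
$\beta t$ marks in all, and the remainder carries fewer than $D$.
\end{proof}

The cutting in the last step is familiar from proofs of the ergodic
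theorem~\cite{kw}.

\subsection{Finite memory}

Let $\ell$ be the least integer such that $\ell\geq\tau$ and
$\lambda^{\ell/2}\leq\xi^{nd+2}$. Then
\begin{equation}\label{ell}
K^{2\ell}=O(\xi^{-c}),\qquad\text{where } c=2(nd+2)/\beta .
\end{equation}
The \emph{itinerary} of $(\z,\delta)$ is the word of length $\ell$ defined by
$P_k=S(P_{<k}\,\z,\delta)$. We show that, for most $\delta$, an admissible
itinerary determines the matrix that follows it.

\begin{lemma}\label{memory}
For each fiber $Y$, there is a union $E$ of $O(K^\ell)$ intervals, of total
length $O(\xi)$, with the following property. Let $J$ be an interval in
$\Delta\setminus E$, and let $w$ be an admissible word that is the itinerary
of some pair in $Y\times J$. Then $S$ is constant on $(P_wY)\times J$.
\end{lemma}

\begin{proof}
Let $\LL$ be the set of admissible itineraries of pairs in
$Y\times(\Delta\setminus E_1)$. Cut this set of pairs into $O(\xi^{-nd-1})$
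nonempty pieces of diameter at most $\xi/(2L)$. Consider one piece and fix a
pair $(\z^*,\delta^*)$ in it. Let $w=(P_0,\ldots,P_{\ell-1})\in\LL$ be the
itinerary of a pair $(\z,\delta)$ in the same piece. Since $P_{<k}$ is
nonexpansive, the numbers
\[
\phi_j(P_{<k}\,\z)-\delta\qquad\text{and}\qquad\phi_j(P_{<k}\,\z^*)-\delta^*
\]
differ by at most $\xi$. Hence $P_k=S(P_{<k}\,\z^*,\delta^*)$, unless $k$ is
critical for $(\z^*,\delta^*)$. The letters before position $k$ thus tell us
whether $k$ is critical and, if it is not, what $P_k$ is. So $w$ can be
recovered from the list of its letters at the critical positions. By
Lemma~\ref{sparse}, the piece accounts for at most $K^{\beta\ell+D}$ words,
and
\[
|\LL|=O(\xi^{-nd-1}\lambda^{-\ell/2}).
\]

For $w\in\LL$, each set $\phi_j(P_wY)$ is an interval, of length at most
$2L\lambda^\ell$ by Lemma~\ref{thin}. Form $E$ by adding these intervals to
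$E_1$. There are at most $mK^\ell$ of them, and their total length is
$O(\xi^{-nd-1}\lambda^{\ell/2})=O(\xi)$. If $w$ and $J$ are as in the
statement, then $w\in\LL$. No function $\phi_j(\x)-\delta$ vanishes on the
connected set $(P_wY)\times J$, so the signs are constant there.
\end{proof}

\subsection{Losing edges}\label{sec:epochs}

We now let the live graph vary. A \emph{configuration} consists of the current
state and the last $\tau$ graphs; together with $\delta$, it determines the
future. An orbit \emph{settles by time $T$} if there are $p\geq1$ and
$q\geq0$, with $p+q\leq T$, and a $p$-periodic orbit $\z(t)$, such that
$P_{t+p}=P_t$ and $\|\x(t)-\z(t)\|\leq2\lambda^{t-q}$ for all $t\geq q$.

\begin{lemma}\label{epoch}
For any starting configuration, there is a list of $O(\xi^{-c})$
configurations, each with fewer live edges, such that for all $\delta$ outside
a set of measure $O(\xi)$, the orbit either settles or reaches a configuration
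on the list by time $O(\xi^{-c})$.
\end{lemma}

\begin{proof}
Put $H=H_0$, let $b\leq\infty$ be the first time at which $H_b\neq H$, and let
$t_0\geq0$ be the least integer with $2\lambda^{t_0}\leq\eps_0$. For $t<b$,
the word $(P_0,\ldots,P_{t-1})$ sustains $H$. By Lemma~\ref{mix}(ii), $P_t$
has the frozen rows whenever $t_0\leq t<b$. For such $t$, the word
$(P_{t_0},\ldots,P_{t-1})$ is admissible, and $\x(t)$ lies in the fiber $Y$ of
$\x(t_0)$.

As $\delta$ varies, at most $K^{t_0}=O(1)$ fibers $Y$ arise. Remove from
$\Delta$ the sets $E$ that Lemma~\ref{memory} assigns to them. This removes
measure $O(\xi)$ and leaves $O(K^\ell)$ intervals. Let $\delta$ lie in one of
them, $J$, and write $w_t=(P_{t-\ell},\ldots,P_{t-1})$. For
$t_0+\ell\leq t<b$, the word $w_t$ is admissible and is the itinerary of
$(\x(t-\ell),\delta)\in Y\times J$. As $\x(t)\in P_{w_t}Y$,
Lemma~\ref{memory} gives
\begin{equation}\label{recurrence}
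P_t=F(w_t)\qquad(t_0+\ell\leq t<b),
\end{equation}
for a function $F$ that depends only on $Y$ and $J$. In this range, $w_t$
determines $w_{t+1}$. Since $\ell\geq\tau$, the word $w_t$ always determines
$H_t$. Put $T=t_0+\ell+K^\ell=O(\xi^{-c})$.

Suppose that $b\leq T$. By~(\ref{recurrence}), the interval $J$ and the first
$t_0+\ell$ matrices determine $b$ and the configuration at time $b$. This
leaves $O(K^{2\ell})$ possibilities, which make up our list; its size is
$O(\xi^{-c})$ by~(\ref{ell}).

Suppose that $b>T$. Then $w_q=w_{q+p}$ for some $t_0+\ell\leq q<q+p\leq T$. By
induction on $t\geq q$, we have $w_{t+p}=w_t$ and $H_{t+p}=H_t=H$. So
$b=\infty$, and $P_{t+p}=P_t$ for $t\geq q$. For any $k\geq0$ and $t\geq q$,
one admissible word of length $t-q$ carries $\x(q)$ to $\x(t)$ and $\x(q+kp)$
to $\x(t+kp)$. By Lemma~\ref{thin},
\[
\|\x(t)-\x(t+kp)\|\leq2\lambda^{t-q}.
\]
Hence $\x(t+kp)$ is a Cauchy sequence in $k$. Its limit $\z(t)$ is within
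$2\lambda^{t-q}$ of $\x(t)$, and satisfies $\z(t+p)=\z(t)$ and
$\z(t+1)=P_t\,\z(t)$. Finally, $\z(t)$ lies in the compact set $P_{w_t}Y$, on
which the selected matrix is $P_t$. So the limit cycle is itself an orbit of
the system, with live graph $H$.
\end{proof}

\paragraph{Proof of Theorem~\ref{main}(i).}
We claim that, for every $0<\xi\leq1/2$, the orbit of any configuration with
at most $k$ live edges settles by time $O(\xi^{-(c+1)^k})$, for all $\delta$
outside a set of measure $O(\xi)$. The case $k=0$ is vacuous, because
self-loops are always live. For $k>0$, apply Lemma~\ref{epoch}, and then apply
the induction hypothesis, at resolution $\xi^{c+1}$, to each configuration on
the list. The measure discarded is
\[
O(\xi)+O(\xi^{-c})\cdot O(\xi^{c+1})=O(\xi),
\]
and the time is $O(\xi^{-c})+O(\xi^{-(c+1)^k})$. This proves the claim.

Take $k=n^2$ and let $\xi$ be a small enough constant multiple of
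$\eta\delta_0$. The failure probability is then at most $\eta$, and
$p+q\leq C(\eta\delta_0)^{-a}$ with $a=(c+1)^{n^2}$. Since $\eta$ is
arbitrary, the orbit settles almost surely. \qed

\begin{thebibliography}{99}

\bibitem{bd} H. Bruin and J.H.B. Deane,
\emph{Piecewise contractions are asymptotically periodic},
Proc. Amer. Math. Soc. 137 (2009), 1389--1395.

\bibitem{energy} B. Chazelle,
\emph{The total $s$-energy of a multiagent system},
SIAM J. Control Optim. 49 (2011), 1680--1706.

\bibitem{dyn} B. Chazelle,
\emph{The dynamics of influence systems},
arXiv:1204.3946; preliminary version in Proc. 53rd FOCS, 2012.

\bibitem{dis} B. Chazelle,
\emph{Diffusive influence systems},
SIAM J. Comput. 44 (2015), 1403--1442.

\bibitem{mis} B. Chazelle,
\emph{Toward a theory of Markov influence systems and their renormalization},
arXiv:1802.01208; preliminary version in Proc. 9th ITCS, 2018.

\bibitem{fct} B. Chazelle,
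\emph{Some observations on dynamic random walks and network renormalization},
Proc. FCT, 2019.

\bibitem{walks} B. Chazelle,
\emph{On the periodicity of random walks in dynamic networks},
IEEE Trans. Network Sci. Eng. 7 (2020), 1337--1343.

\bibitem{gp} J.P. Gaiv\~ao and B. Pires,
\emph{Multi-dimensional piecewise contractions are asymptotically periodic},
arXiv:2405.08444.

\bibitem{how} P. Hegarty, D. Ognissanti and E. Wedin,
\emph{Non-convergence in heterogeneous Hegselmann--Krause dynamics: the
bounded influence model}, arXiv:2610.37246.

\bibitem{hk} R. Hegselmann and U. Krause,
\emph{Opinion dynamics and bounded confidence: models, analysis and
simulation}, J. Artificial Societies and Social Simulation 5 (2002), no.~3.

\bibitem{ht} J.M. Hendrickx and J.N. Tsitsiklis,
\emph{Convergence of type-symmetric and cut-balanced consensus seeking
systems}, arXiv:1102.2361.

\bibitem{kw} Y. Katznelson and B. Weiss,
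\emph{A simple proof of some ergodic theorems},
Israel J. Math. 42 (1982), 291--296.

\bibitem{kr} B. Kruglikov and M. Rypdal,
\emph{Entropy via multiplicity},
Discrete Contin. Dyn. Syst. 16 (2006), 395--410.

\bibitem{minsky} M. Minsky,
\emph{Computation: Finite and Infinite Machines}, Prentice-Hall, 1967.

\end{thebibliography}

\end{document}
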